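# A sharp order threshold for the optimality of short extremals of differential inclusions with strongly convex values

Claude

*Autonomous unpublished manuscript*

**Abstract** For $k$-th order differential inclusions (DFIs) with convex graph, the Euler-Lagrange conditions are sufficient for optimality. We ask how much of this remains true on short intervals when the values are strongly convex but the graph is not convex. Consider $x^{(k)}=g(x,\dots,x^{(k-1)})+u$ in $\mathbb R^n$, with $|u|\le1$, $g$ smooth and $|g(0)|<1$. For $2\le k\le4$ there is $T_0>0$ such that every extremal leaving the origin from rest and lasting at most $T_0$ is time-optimal. For $k\ge5$ and $n\ge2$ this is false for generic $g$. In any order $k\ge2$ it is true if $\partial^2g/\partial x^{(i)}\partial x^{(j)}\equiv0$ whenever $i+j>k+2$, and for $n\ge2$ each excluded pair gives a counterexample. With a time-dependent convex state constraint it fails for all $k,n\ge2$, even when $g$ depends only on $x$.

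## 1. Introduction

We consider the Mayer problem

$$\text{minimize } f(z(0),z(T)),\tag{1}$$

$$\text{(PN)}\qquad x^{(k)}(t)\in F(z(t),t),\ \text{ a.e. } t\in[0,T],\tag{2}$$

$$(z(0),z(T))\in S,\tag{3}$$

where $k\ge2$ and $z=(z_0,\dots,z_{k-1})=(x,x',\dots,x^{(k-1)})$ is the *jet* of $x$. The real function $f$ and the set $S$ are convex. The mapping $F(\cdot,t)$ is defined on an open convex set $\Omega\subseteq\mathbb R^{kn}$ and has nonempty compact convex values in $\mathbb R^n$, but its graph need not be convex. An *arc* is a function $x\in W^{k,1}([0,T],\mathbb R^n)$ with jet in $\Omega$ that satisfies (2). We write $\zeta=(z(0),z(T))$. The model case is

$$x^{(k)}=g(z)+u,\qquad |u|\le1,\tag{4}$$

with the Euclidean norm.

In the paper of Mahmudov [9], $F$ depends only on $(x,t)$ and has a convex graph, and a convex state constraint $x(t)\in X(t)$ is allowed. The sufficient condition [9, Theorem 3.1] rests on one inequality. If $\tilde x$ satisfies the Euler-Lagrange inclusion and $\xi$ collects the boundary values of its adjoint function, then

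$$\langle\xi,\zeta-\tilde\zeta\rangle\le0\tag{5}$$

for every arc obeying the state constraint. In particular, if $\xi\ne0$, then $\tilde\zeta$ lies on the boundary of the set of attainable end jets. Our aim is to find how far the assumptions can be relaxed before even this consequence is lost. The interval may be short, but its length must not depend on the extremal.

For linear systems, the sufficiency of the maximum principle is classical [8]. In the work of Pliś [10], short-time reachable sets of first order DFIs with uniformly convex, smoothly varying values are shown to be convex. This does not cover $k\ge2$, because the velocity sets of the equivalent first order system have empty interior. Polyak [11] proves convexity for controls in a small ball of $L^2$. Colombo and Nguyen [6] obtain strict convexity of short-time reachable sets for a class of nonlinear systems in the plane.

Closest to (4) are the papers of Agrachev and Biolo [1,2] on controls in a ball. They describe extremals near an isolated switching and prove their local optimality under bracket conditions. The threshold found here comes from several switchings that approach one another. We are not aware of an earlier result on it.

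The paper is arranged as follows.

*Section 2* contains the hypotheses and a weighted inequality whose constant is independent of the zeros of the weight.

In *Section 3* we prove (5) with an additional term quadratic in $\zeta-\tilde\zeta$. We assume a short interval, strongly convex values, Lipschitz dependence on $z$ and no state constraint. The nonconvexity may couple $x^{(i)}$ with $x^{(j)}$ whenever $i+j\le k+2$. Sufficient conditions follow for strongly convex Mayer costs and for time-optimality.

*Section 4* shows that the bound $k+2$ is exact for $n\ge2$. Any single monomial $x_2^{(i)}x_2^{(j)}$ with $i+j\ge k+3$, added to the first equation of a chain of integrators, produces arbitrarily short extremals that end in the interior of the reachable set.

In *Section 5* we prove that this failure is generic for $k\ge5$, $n\ge2$. We also show that a state constraint can cause it for all $k,n\ge2$.

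The bound $k+2$ is sharp for the class of problems. We do not claim that it is necessary for each individual $g$, or that it is sharp for $n=1$.

## 2. Preliminaries and weighted inequalities

Let $H_F(z,p,t)=\max\{\langle v,p\rangle:v\in F(z,t)\}$. We use the following hypotheses, with constants $\kappa,L>0$, for all $t$, all $p\ne0$ and all $z,z+h\in\Omega$.

**(H1)** The maximum is attained at a single point $F_A(z;p,t)$, a Borel function of its arguments, and
$$H_F(z,p,t)-\langle v,p\rangle\ge\kappa|p|\,|v-F_A(z;p,t)|^2\qquad\text{for all }v\in F(z,t).$$

**(H2)** $|F_A(z+h;p,t)-F_A(z;p,t)|\le L|h|$.

**(H3)** $H_F$ is differentiable in $z$, and
$$H_F(z+h,p,t)-H_F(z,p,t)-\langle\nabla_zH_F(z,p,t),h\rangle\le L|p|\sum_{\substack{0\le i,j\le k-1\\ i+j\le k+2}}|h_i||h_j|.$$

Hypothesis (H2) gives $|\nabla_zH_F|\le L|p|$. For a convex graph, the left side of (H3) is nonpositive.

**Definition 2.1** An arc $\tilde x$ is an *extremal* if there is an absolutely continuous $P=(p_0,\dots,p_{k-1})\not\equiv0$ such that, with $p=p_{k-1}$ and $p_{-1}=0$, almost everywhere

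$$(a)\quad -p_i'=p_{i-1}+\nabla_{z_i}H_F(\tilde z,p,t),\quad i=0,\dots,k-1,$$

$$(b)\quad \langle\tilde x^{(k)},p\rangle=H_F(\tilde z,p,t).$$

Put $\xi=(-P(0),P(T))$. With $N_S$ the normal cone, the transversality condition is

$$(c)\quad -\xi\in\partial f(\tilde\zeta)+N_S(\tilde\zeta).$$

If $F$ depends only on $(x,t)$, then (a) reads $(-1)^kp^{(k)}=\nabla_xH_F$. This is the Euler-Lagrange inclusion of [9] without state constraints, with $x^*=p$.

In Sections 2 and 3, $C$ denotes constants depending only on $k$. The jet of a function $y$ is denoted by $Y$. We put $G_a(t,s)=(t-s)_+^{a-1}/(a-1)!$, where $G_1$ is the indicator of $s<t$. Square brackets denote divided differences; the Newton and residue formulas for them can be found in [5].

**Definition 2.2** A *node weight* is a function $\omega(t)=\prod_{l=1}^{k-1}|t-t_l|$ on $[0,1]$, with all $t_l\in[0,1]$.

For distinct nodes and $1\le a\le k$, set

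$$d(t)=\min_l|t-t_l|,\qquad \Lambda(t)=\log\Big(1+\frac1{d(t)}\Big),$$

$$N_a(t)=\int_0^1\frac{(d(t)+\rho)^{a-1}\,d\rho}{\prod_l(|t-t_l|+\rho)},\qquad D_a(t,s)=[t_1,\dots,t_{k-1},s]\,G_a(t,\cdot).$$

**Lemma 2.1** *If $s\ne t$ are points of $[0,1]$ other than the nodes, then*

$$|D_a(t,s)|\le\frac{CN_a(t)}{d(t)+|s-t|},\qquad \omega(t)N_a(t)\le Cd(t)\Lambda(t),\qquad\int_0^1\Lambda\le C.\tag{6}$$

**Proof.** Write $d=d(t)$. Since $N_a\ge1/C$ and $d+|s-t|\le2$, an additive constant can be absorbed in the first bound. This settles the case $a=k$, where $|D_k|\le1$.

Let $a<k$. Then $(a-1)!\,D_a(t,s)$ is the sum of the residues of
$$\frac{(t-\theta)^{a-1}}{(\theta-s)\prod_l(\theta-t_l)}$$
at the poles to the left of $t$. Choose $c=t\pm d/2$ on the side of $t$ opposite to $s$. There is no pole between $t$ and $c$, and the function is $O(|\theta|^{-2})$ at infinity. So the sum is given by the Cauchy integral along $\operatorname{Re}\theta=c$. On this line, with $\rho=|\operatorname{Im}\theta|$,
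$$|t-\theta|\le d+\rho,\qquad 3|\theta-s|\ge|s-t|+d+\rho,\qquad 3|\theta-t_l|\ge|t-t_l|+\rho.$$
The part $\rho\le1$ gives the first bound, and the part $\rho\ge1$ gives a constant.

The second bound follows from $\omega(t)/\prod_l(|t-t_l|+\rho)\le d/(d+\rho)$. The third follows from $\Lambda(t)\le\sum_l\log(1+1/|t-t_l|)$. □

The next inequality is of Hardy type (see [7] for this class). Its constant is uniform in the nodes.

**Lemma 2.2** *There is $\delta>0$, depending only on $k$, with the following property. Let $\omega$ be a node weight, $y\in W^{k,1}([0,1],\mathbb R^n)$ and $0\le W\in L^2$, and suppose that $|y^{(k)}|\le W+\delta|Y|$ a.e. If $0\le i,j\le k-1$ and $i+j\le k+2$, then*

$$\int_0^1\omega\,|y^{(i)}||y^{(j)}|\le C\Big(\int_0^1\omega W^2+|Y(0)|^2+|Y(1)|^2\Big).\tag{7}$$

**Proof.** By continuity we may assume $t_1<\dots<t_{k-1}$. Put $E=\int\omega W^2$, and suppose first that $Y(0)=Y(1)=0$.

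Then $y^{(k-a)}(t)=\int G_a(t,s)y^{(k)}(s)\,ds$, and $y^{(k)}$ is orthogonal to the polynomials of degree less than $k$. Subtract from $G_a(t,\cdot)$ its interpolating polynomial at the nodes. The remainder has modulus $\omega(s)|D_a(t,s)|$, so

$$|y^{(k-a)}(t)|\le CN_a(t)\int_0^1\frac{\omega(s)|y^{(k)}(s)|}{d(t)+|s-t|}\,ds.\tag{8}$$

Let $\lambda\ge d$ be a positive 1-Lipschitz function on $[0,1]$, and put $A_\lambda=\int\omega|y^{(k)}|/\lambda$. We have $d(t)\lambda(s)\le\lambda(t)(d(t)+|s-t|)$. Hence (6) and (8) give $\omega|Y|/\lambda\le C\Lambda A_\lambda$. Integrating, and then using the hypothesis with $\delta$ small, we obtain

$$\int\frac\omega\lambda|Y|\le CA_\lambda,\qquad A_\lambda\le2\int\frac\omega\lambda W.\tag{9}$$

On $[0,t_1]$, Gronwall's inequality gives $|Y(t)|\le C\int_0^tW$. The weight decreases there, so $\omega|Y|^2\le CE$. The same holds on $[t_{k-1},1]$.

Now let $[c-d,c+d]$ be an interval between consecutive nodes, and write $N_a=N_a(c)$. For $\lambda(s)=d+|s-c|$ we have $\omega\le\lambda^2$. Thus $A_\lambda\le2E^{1/2}$ by (9), and (8) yields

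$$|y^{(k-a)}(c)|\le CN_aE^{1/2},\qquad a=1,\dots,k.\tag{10}$$

For $|t-c|<d$, let $I$ be the interval between $c$ and $t$. The hypothesis and Gronwall's inequality give $\int_I|y^{(k)}|\le C\int_IW+Cd|Y(c)|$. By Taylor's formula,
$$|y^{(k-a)}(t)|\le\sum_{b=1}^ad^{a-b}|y^{(k-b)}(c)|+Cd^a|Y(c)|+Cd^{a-1}\int_IW.$$
We have $d^{a-b}N_b\le N_a$ for $b\le a$, and $N_b\le CN_1$ for all $b$. So the first two terms are at most $CN_aE^{1/2}$.

Also $\omega(t)\le2^k\omega(s)$ for $s\in I$, whence $\omega(t)^{1/2}\int_IW\le C(dE)^{1/2}$. Restricting the integral defining $N_a$ to $\rho\le d$ gives $N_a\ge2^{-k}d^a/\omega(c)$. Since $\omega(c)\le d$, it follows that $d^{a-1/2}\le C\omega(c)^{1/2}N_a$. Altogether,
$$\omega(t)^{1/2}|y^{(k-a)}(t)|\le C\omega(c)^{1/2}N_aE^{1/2}.$$

Take $a=k-i$ and $b=k-j$, so that $a+b\ge k-2$. It remains to show that $d\,\omega(c)N_aN_b\le C$. Write $N_aN_b$ as a double integral in $\alpha=d+\rho$ and $\beta=d+\rho'$. On the part $\alpha\le\beta$, use
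$$\frac{\omega(c)}{\prod_l(|c-t_l|+\rho)}\le\frac d\alpha,\qquad \prod_l(|c-t_l|+\rho')\ge\beta^{k-1},\qquad \beta^{b-k}\le C\beta^{-a-2}.$$
This part contributes at most
$$Cd^2\int_d^\infty\alpha^{a-2}\int_\alpha^\infty\beta^{-a-2}\,d\beta\,d\alpha\le C.$$
The part $\beta\le\alpha$ is symmetric. Summing over the at most $k$ intervals proves (7) for zero end jets.

In general, let $m=|Y(0)|+|Y(1)|$. Subtract from $y$ the Hermite polynomial with the same end jets; its $C^k$ norm is at most $Cm$. The difference satisfies the hypothesis with $W+Cm$ in place of $W$. The cross terms in (7) are at most $Cm(E^{1/2}+m)$, by (9) with $\lambda\equiv1$. □

An adjoint function is a vector and need not be smooth. Its modulus is nevertheless comparable to a sum of node weights. The proof uses the classical device of weighted Fekete points [12].

**Lemma 2.3** *There is $\delta>0$, depending only on $k$, with the following property. Let*
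$$p(s)=q(s)+\sum_{a=1}^k\int_0^1G_a(t,s)h_a(t)\,dt,\qquad s\in[0,1],$$
*where $q$ is a vector polynomial of degree less than $k$, $h_a\in L^1$ and $|h_a|\le\delta|p|$. Then there are node weights $\omega_\nu$ and numbers $0\le b_\nu\le C\|p\|_\infty$ such that*

$$\tfrac12|p|\le\sum_{\nu=1}^kb_\nu\omega_\nu\le k|p|.\tag{11}$$

*In particular, if $p\not\equiv0$, it has at most $k-1$ zeros.*

**Proof.** Fix $\varepsilon>0$, and let $s_1,\dots,s_k\in[0,1]$ maximize
$$\prod_{\mu<\nu}|s_\mu-s_\nu|\Big/\prod_\nu(|p(s_\nu)|+\varepsilon).$$
Let $\ell_\nu$ be the Lagrange polynomials and $\Pi$ the interpolation operator for these points. Write $(|p(s_\nu)|+\varepsilon)|\ell_\nu|=b_\nu\omega_\nu$, where the node list $\mathbf s_\nu$ of $\omega_\nu$ omits $s_\nu$. Maximality gives $b_\nu\omega_\nu\le|p|+\varepsilon$. Hence $\Theta=\sum b_\nu\omega_\nu$ satisfies
$$\varepsilon\le\Theta\le k(|p|+\varepsilon),\qquad|\Pi p|\le\Theta.$$

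Suppose $|h|\le\omega_\nu$, and put $R(s)=\int G_a(t,s)h(t)\,dt$. By (6), $|[\mathbf s_\nu,s]R|\le C$. Newton's formula then gives
$$|R-\Pi R|(s)=\omega_\nu(s)\,\big|[\mathbf s_\nu,s]R-[\mathbf s_\nu,s_\nu]R\big|\le C\omega_\nu(s).$$

Let $M=\max|p|/\Theta$. Split $h_a$ into the functions $h_ab_\nu\omega_\nu/\Theta$, of modulus at most $\delta Mb_\nu\omega_\nu$. We get $|p-\Pi p|\le C\delta M\Theta$, so $M\le1+C\delta M$. Thus $M\le2$ for small $\delta$.

Finally, $\max\omega_\nu\ge(2k)^{1-k}$ gives $b_\nu\le C(\|p\|_\infty+\varepsilon)$. Let $\varepsilon\to0$ along a sequence on which the nodes and coefficients converge. □

## 3. Sufficient conditions of optimality for nonconvex *k*-th order DFIs

**Theorem 3.1** *There are $c,C>0$, depending only on $k$, for which the following holds. Assume (H1)-(H3), let $T\le c\min\{1,1/L,\sqrt{\kappa/L}\}$, and put $K=CLT^{-k-1}$. Then every extremal $\tilde x$ and every arc $x$ satisfy*

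$$\langle\xi,\zeta-\tilde\zeta\rangle\le K|\xi|\,|\zeta-\tilde\zeta|^2,\tag{12}$$

*and $\zeta=\tilde\zeta$ only if $x=\tilde x$. If in addition $\tilde\zeta\in S$, condition (c) holds and $f-K|\xi||\cdot|^2$ is convex, then $\tilde x$ is optimal in (PN).*

**Proof.** Integrating (a) backwards from $T$ gives
$$p(s)=q(s)+\sum_{a=1}^k\int_0^TG_a(t,s)\nabla_{z_{k-a}}H_F(\tilde z(t),p(t),t)\,dt$$
with $\deg q<k$. Since $T\le1$ and $LT$ is small, Lemma 2.3 applies to $p(T\,\cdot)$. By (a), $p\equiv0$ would force $P\equiv0$. Hence $p$ has finitely many zeros. Gronwall's inequality also gives $\|p\|_\infty\le C|\xi|$.

Put $y=x-\tilde x$ and $w=x^{(k)}-F_A(z;p,t)$. By (H1), $|w|\le1/\kappa$. By (b) and (H2),

$$|y^{(k)}|\le|w|+L|Y|.\tag{13}$$

Condition (a) gives $\frac d{dt}\langle P,Y\rangle=\langle p,y^{(k)}\rangle-\langle\nabla_zH_F(\tilde z,p,t),Y\rangle$. Using (b), (H1) and (H3), and integrating, we find

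$$\langle\xi,\zeta-\tilde\zeta\rangle+\kappa\int_0^T|p||w|^2\le L\sum_{i+j\le k+2}\int_0^T|p||y^{(i)}||y^{(j)}|.\tag{14}$$

By (13), Lemma 2.2 applies to $T^{-k}y(T\,\cdot)$ with $W=|w(T\,\cdot)|$. Apply it with each weight in (11), sum, and return to $[0,T]$. This gives
$$\int_0^T|p||y^{(i)}||y^{(j)}|\le CT^{2k-i-j}\int_0^T|p||w|^2+CT^{1-i-j}|\xi||\zeta-\tilde\zeta|^2.$$
Here $2k-i-j\ge2$ and $1-i-j\ge-k-1$. For small $c$, inequality (14) becomes
$$\langle\xi,\zeta-\tilde\zeta\rangle+\frac\kappa2\int_0^T|p||w|^2\le K|\xi||\zeta-\tilde\zeta|^2.$$
This proves (12). If $\zeta=\tilde\zeta$, then $w=0$ a.e., and (13) with $Y(0)=0$ gives $y=0$.

Under the additional assumptions, every feasible arc satisfies
$$f(\zeta)-f(\tilde\zeta)\ge-\langle\xi,\zeta-\tilde\zeta\rangle+K|\xi||\zeta-\tilde\zeta|^2\ge0.\qquad\square$$

An arc is *time-optimal* if no arc joins its end jets in a shorter time.

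**Theorem 3.2** *Let $g$ be of class $C^2$ near $0$, with $|g(0)|<1$ and*

$$\partial^2g/\partial z_i\partial z_j\equiv0\qquad\text{for } i+j>k+2.\tag{15}$$

*Then there is $T_0>0$ such that an arc of (4) with $z(0)=0$ and duration $0<T\le T_0$ is time-optimal if and only if it is an extremal. It is then the only arc of that duration with the same end jets.*

**Proof.** On a small ball $\Omega$ about $0$ we have $F_A=g(z)+p/|p|$, and (H1)-(H3) hold with $\kappa=1/2$. Choose $T_0$ so that Theorem 3.1 applies and all arcs from $0$ stay in $\Omega$ up to time $T_0$. Necessity is Pontryagin's maximum principle [8], and uniqueness follows from Theorem 3.1.

Suppose the terminal jet of an extremal $\tilde x$ can be reached in time $T'<T$. Precede the faster arc by rest of duration $T-T'$, using $u=-g(0)$. By uniqueness the resulting arc is $\tilde x$. This contradicts $|\tilde u|=1$ a.e. □

**Remark 3.1** For $k\le4$, condition (15) is void, since $i+j\le2k-2\le k+2$. For any $k$, it holds if $g$ depends only on derivatives of order at most $k/2+1$. This includes the case $g=g(x)$, the type of dependence considered in [9].

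## 4. Sharpness of the bound *k* + 2

From now on we consider (4) with smooth $g$ and zero initial jet. The coordinate vectors of $\mathbb R^n$ are $e_1,\dots,e_n$.

**Definition 4.1** An arc $\tilde x$ is *improvable* if every $W^{k,1}$ neighbourhood of it contains an arc $x$ with the same end jets and $\|u\|_\infty<1$.

Adding a small polynomial with zero initial jet to such an $x$ changes its control $x^{(k)}-g(z)$ uniformly little. Therefore all jets near $\tilde z(T)$ are reached by nearby arcs, at time $T$ and at all slightly earlier times.

So an improvable extremal ends in the interior of the reachable set and is not time-optimal. It violates (12) for every $K$. For $S=\{z(0)=0\}$ and
$$f=-\langle P(T),z(T)\rangle+r|z(T)-\tilde z(T)|^2,$$
it satisfies (a)-(c) but is not even a local minimizer, however large $r$ is.

Along $\tilde x$, put $\mathcal Ly=y^{(k)}-g'(\tilde z)Y$. System (a) is now linear, and we call the last components of its solutions *adjoint solutions*. If $Y(0)=0$, then

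$$\langle P(T),Y(T)\rangle=\int_0^T\langle p,\mathcal Ly\rangle,\tag{16}$$

also when $\mathcal Ly$ is a measure.

Let $V$ be a finite-dimensional space of continuous vector functions that contains all adjoint solutions. Suppose that $\tilde u=p/|p|$ for some $p\in V$. Suppose also that $p$ has finitely many zeros $\tau_l$, all in $(0,T)$, and has a nonzero derivative at each of them. Then $\tilde u=\sigma_\tau\mathbf n$, where $\mathbf n$ is a continuous unit vector and $\sigma_\tau=\pm1$ changes sign at the $\tau_l$.

A *variation* is a measure $\mu=\sum\alpha_l\delta_{\tau_l}+v\,dt$, where $\alpha_l\in\mathbb R^n$ and $v$ is continuous, orthogonal to $\mathbf n$, and zero near the $\tau_l$. Let $\mathcal Ly=\mu$, $Y(0)=0$, and set

$$Q(\mu)=\int_0^T\Big(\langle p,g''(\tilde z)[Y,Y]\rangle-|p||v|^2\Big)dt-\frac12\sum_l|p'(\tau_l)|\langle\alpha_l,\mathbf n(\tau_l)\rangle^2.\tag{17}$$

Second variations in the switching times are a standard tool [3]. The feature of (17) that we exploit is that impulses orthogonal to $\mathbf n$ carry no penalty. Such impulses exist only for $n\ge2$.

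**Lemma 4.1** *In this setting assume that*

*(i) every $q\in V$ that is everywhere parallel to $\mathbf n$ and vanishes at all $\tau_l$ is a constant multiple of $p$;*

*(ii) some variation $\mu$ annihilates $V$ and has $Q(\mu)>0$.*

*Then $\tilde x$ is improvable. The arcs in Definition 4.1 can be chosen so that $\mathcal L(x-\tilde x)$ annihilates $V$.*

**Proof.** Call a variation *special* if each $\alpha_l$ is parallel to $\mathbf n(\tau_l)$. All variations annihilate $p$. By (i), the special ones represent every linear functional on $V$ that vanishes at $p$.

We first make $\mu$ special, by the usual logarithmic cutoff. Take a smooth probability density $\chi$ supported in $(1,2)$, and put
$$\chi_M(t)=\frac1M\sum_{r=M+1}^{2M}2^r\chi(2^rt).$$
Then $\int\chi_M=1$ and $\int|t|\chi_M^2=O(1/M)$. Replace the part of $\alpha_l\delta_{\tau_l}$ orthogonal to $\mathbf n(\tau_l)$ by $\chi_M(t-\tau_l)$ times the projection of $\alpha_l$ on $\mathbf n(t)^\perp$.

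As $M\to\infty$, the new variations converge weakly to $\mu$, and their jets converge boundedly and a.e. to $Y$. The added densities tend to zero in $L^2(|p|dt)$. The induced functionals on $V$ tend to zero, so we can cancel them by special variations that tend to zero in a fixed finite-dimensional space. The resulting values of $Q$ tend to $Q(\mu)$. We may therefore assume that $\mu$ is special.

Let $\mathcal E$ be a finite-dimensional space of special variations that contains $\mu$ and represents all functionals on $V$ vanishing at $p$. For small $\eta=\sum c_l\mathbf n(\tau_l)\delta_{\tau_l}+v\,dt\in\mathcal E$ and small $\beta\in\mathbb R$, define
$$u=(1-\beta)\big(\sqrt{1-|v|^2}\,\sigma_{\tau'}\mathbf n+v\big),\qquad\tau_l'=\tau_l+\tfrac12\sigma_\tau(\tau_l-0)c_l.$$
Then $|u|=1-\beta$. Let $x$ solve $x^{(k)}=g(z)+u$, $z(0)=0$. Define $\Psi(\eta,\beta)\in V^*$ by
$$\Psi[q]=\int\langle q,\mathcal L(x-\tilde x)\rangle=\int\langle q,u-\tilde u\rangle+\int\langle q,g(z)-g(\tilde z)-g'(\tilde z)(z-\tilde z)\rangle.$$
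The first term on the right is $C^1$ in $(\eta,\beta)$. The jet $z$ is Lipschitz in $(\eta,\beta)$ for the uniform norm, so the Lipschitz constant of the second term tends to zero near the origin. Hence $\Psi$ is strictly differentiable at $0$, with derivative
$$\Psi'(0)(\eta,\beta)[q]=\int\langle q,d\eta\rangle-\beta\int\langle q,\tilde u\rangle.$$
This derivative is onto $V^*$ because $\int\langle p,\tilde u\rangle>0$. Its kernel contains $(\mu,0)$.

By Lyusternik's theorem [4], each kernel vector of a surjective strict derivative is tangent to the level set. Thus $\Psi$ has zeros $(\eta,\beta)=(\vartheta\mu,0)+o(\vartheta)$ as $\vartheta\to0$. Along them $(z-\tilde z)/\vartheta\to Y$ boundedly and a.e.

Moving $\tau_l$ by $h$ lowers $\int\langle p,u\rangle$ by $|p'(\tau_l)|h^2+o(h^2)$. Expanding the equation $\Psi[p]=0$ therefore gives
$$\beta\Big(\int|p|+o(1)\Big)=\tfrac12\vartheta^2Q(\mu)+o(\vartheta^2).$$
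So $\beta>0$ for small $\vartheta\ne0$. By (16), $\Psi=0$ implies $z(T)=\tilde z(T)$. Finally, $x\to\tilde x$ in $W^{k,1}$. □

We shall arrange the free impulses as a divided difference. For $\theta_1<\dots<\theta_m$, put
$$\pi(t)=\prod_{l=1}^m(t-\theta_l),\qquad\phi_a(t)=\sum_{l=1}^m\frac{G_a(t,\theta_l)}{\pi'(\theta_l)},\qquad I_{a,b}=\int\pi\phi_a\phi_b.$$
The sum $\sum_lq(\theta_l)/\pi'(\theta_l)$ vanishes for polynomials $q$ of degree at most $m-2$. Hence $\phi_a$ is supported in $[\theta_1,\theta_m]$ for $a<m$.

**Lemma 4.2** *For all integers $a,b\ge1$ and $m=a+b+2$, there are $0<\theta_1<\dots<\theta_m$ with $I_{a,b}\ne0$.*

**Proof.** The integral is invariant under translation of the points. Put $\nu=a+b\ge2$ and take the points
$$0,\ \delta,\ 1,\ 1+\delta,\ \dots,\ 1+(\nu-1)\delta.$$

On $(0,\delta)$ we have $\pi=O(\delta^2)$ and $\phi_a=O(\delta^{a-2})$, so this interval contributes $O(\delta^{\nu-1})$. On $(1,1+(\nu-1)\delta)$ we have $\pi=O(\delta^\nu)$ and
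$$(a-1)!\,\phi_a(t)=-\sum_{\theta_l>t}\frac{(t-\theta_l)^{a-1}}{\pi'(\theta_l)}=O(\delta^{a-\nu}),$$
so this interval contributes $O(\delta)$.

On $(\delta,1)$, as $\delta\to0$, we have uniformly $\pi(t)\to(-1)^\nu t^2(1-t)^\nu$ and
$$(a-1)!\,\phi_a(t)\to\frac{\partial}{\partial\theta}\frac{(t-\theta)^{a-1}}{(\theta-1)^\nu}\Big|_{\theta=0}=(-1)^\nu t^{a-2}(\nu t-a+1).$$
Thus $I_{a,b}$ tends to a nonzero multiple of
$$\int_0^1t^{\nu-2}(1-t)^\nu(\nu t-a+1)(\nu t-b+1)\,dt.$$
Divided by the beta integral $\int_0^1t^{\nu-2}(1-t)^\nu dt$, this equals
$$\frac{\nu^2(\nu-1)}{2(2\nu+1)}-\frac{(\nu-1)(\nu-2)}2+(a-1)(b-1).$$
The last two terms are integers. The first is not, because $2\nu+1$ is coprime to $\nu$ and exceeds $\nu-1\ge1$. So the limit is nonzero. □

**Theorem 4.1** *Let $n\ge2$, $0\le i,j\le k-1$ and $i+j\ge k+3$. For every $T>0$, the system*

$$x^{(k)}=x_2^{(i)}x_2^{(j)}\,e_1+u,\qquad|u|\le1,\tag{18}$$

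*has an improvable extremal on $[0,T]$ with zero initial jet. Its control takes the values $\pm e_1$ and switches $k-1$ times.*

**Proof.** Put $a=k-i$, $b=k-j$ and $m=a+b+2$, so that $m\le k-1$. Take the points $\theta_l$ of Lemma 4.2. For small $\varepsilon>0$, let $\tau_l=\varepsilon\theta_l$ and $\pi_\varepsilon(t)=\varepsilon^m\pi(t/\varepsilon)$.

Fix a polynomial $\pi_*$ of degree $k-1-m$ whose zeros are simple and lie in $(T/4,T/2)$. Choose its sign so that $\pi_*(0)I_{a,b}>0$. Let $p=\pi_\varepsilon\pi_*e_1$ and $\tilde u=p/|p|$.

Then $\tilde x_2\equiv0$ and $g'(\tilde z)=0$. The adjoint solutions are the vector polynomials of degree less than $k$, and we take them as $V$. Hence $\tilde x$ is an extremal. Condition (i) holds because $p$ has $k-1$ zeros.

Let $\psi$ be a smooth function equal to $1$ on $[0,2T/3]$ and to $0$ near $T$. Set
$$y(t)=\psi(t)\sum_{l=1}^m\frac{G_k(t,\tau_l)}{\pi_\varepsilon'(\tau_l)}\,e_2.$$
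Its derivative $\mu=y^{(k)}$ is a variation with impulses orthogonal to $e_1$. It annihilates $V$ because $y$ has compact support in $(0,T)$.

For $t>\tau_m$ the sum is a divided difference of $(t-\cdot)^{k-1}/(k-1)!$, hence a polynomial with coefficients $O(1)$. On $[0,2T/3]$ we have $y^{(i)}=\varepsilon^{a-m}\phi_a(t/\varepsilon)e_2$, and similarly for $y^{(j)}$. Since $1+m+(a-m)+(b-m)=-1$,
$$Q(\mu)=2\pi_*(0)I_{a,b}\,\varepsilon^{-1}+O(1).$$
This is positive for small $\varepsilon$, and Lemma 4.1 applies. □

**Remark 4.1** On bounded sets, system (18) satisfies (H1), (H2), and the inequality of (H3) with the single term $|h_i||h_j|$ on the right. So for $n\ge2$, no further pair of indices can be admitted in Theorem 3.1 or Theorem 3.2.

## 5. Generic DFIs of order at least five and DFIs with state constraints

### 5.1 Generic problem

System (18) is triangular. The next theorem shows that the failure does not depend on this structure.

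**Theorem 5.1** *Let $k\ge5$ and $n\ge2$. There is a nonzero polynomial $\Delta$ in finitely many Taylor coefficients of $g$ at $0$ with the following property. If $g$ is $C^\infty$ near $0$ and $\Delta\ne0$, then for every sufficiently small $T>0$, system (4) has an improvable extremal on $[0,T]$ with zero initial jet.*

**Proof.** For a continuous path $z$, put $A_a(t)=(\partial g/\partial z_{k-a})(z(t))$. The adjoint solutions along $z$ are the solutions $p=p[z,q]$ of

$$p(t)=q(t)+\sum_{a=1}^k(-1)^a\int_0^tG_a(t,s)A_a(s)^*p(s)\,ds,\tag{19}$$

where $q$ ranges over the vector polynomials of degree less than $k$.

*Step 1. An extremal whose adjoint function has a fourth order zero.* Let $e=\pm e_1$ and $q=t^4e$. Then $p=t^4r$ with $r=e+O(t)$. The equations of an extremal from $0$ become

$$r(t)=e+\sum_a(-t)^a\int_0^1G_a(1,s)s^4A_a(ts)^*r(ts)\,ds,\qquad z(t)=t\int_0^1Z(z(ts),r(ts))\,ds,\tag{20}$$

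where $Z(z,r)=(z_1,\dots,z_{k-1},g(z)+r/|r|)$. For small $T$, the right side is a contraction near $(0,e)$ in the uniform norm. Let $(z^0,r)$ be its fixed point.

For a polynomial $\varphi$ and a continuous $h$, the derivative of $t\int_0^1\varphi(s)h(ts)\,ds$ is $\varphi(1)h(t)-\int_0^1s\varphi'(s)h(ts)\,ds$. By induction, $z^0$ and $r$ are $C^\infty$ on $[0,T]$. By (19) and (20), the Taylor coefficients at $0$ of $z^0$, $r$ and $p[z^0,q]$ are polynomials in those of $g$.

Let $\mathcal M_N$ be the linear map sending $q$ to the Taylor polynomial of degree $N$ of the exterior product $p[z^0,q]\wedge r$. Its kernel contains $t^4e$. We claim that for some $g$ and $N$ its rank is $kn-1$.

Take $g=(-1)^kMx$, where $M$ is symmetric, has eigenvalues $R^k,R^{2k},\dots,R^{nk}$, and has no eigenvector orthogonal to $e_1$. In an eigenbasis, the $\nu$-th coordinate of an adjoint solution is a combination of the functions $\exp(R^\nu\varpi t)$ with $\varpi^k=1$. For large $R$, the $k^2$ products of such exponentials from two different coordinates have distinct exponents, so they are linearly independent.

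No coordinate of $p=t^4r$ vanishes identically. If an adjoint solution $\bar p$ satisfies $\bar p\wedge p\equiv0$, then $\bar p_\mu\otimes p_\nu=p_\mu\otimes\bar p_\nu$ for any two coordinates $\mu\ne\nu$. Hence $\bar p$ is a constant multiple of $p$. All these functions are analytic, so the claim follows for large $N$.

For each sign of $e$, choose a minor of $\mathcal M_N$ of order $kn-1$ that is a nonzero polynomial. Let $\Delta$ be the product of these two minors and of
$$\langle e_1,\gamma\rangle,\qquad\text{where }\gamma=(\partial^2g/\partial z_{k-1}^2)(0)[e_2,e_2].$$
Assume $\Delta\ne0$. Take $\theta_1,\dots,\theta_4$ from Lemma 4.2 with $a=b=1$, and choose the sign of $e$ so that $c_0=I_{1,1}\langle e,\gamma\rangle>0$.

*Step 2. Splitting the zero.* Put $\tau_l=\varepsilon\theta_l$ and $\pi_\varepsilon(t)=\varepsilon^4\pi(t/\varepsilon)$. Fix a bound $M_0$ for $|Z|$ near $z=0$. Let $\mathcal Z$ be the compact convex set of $M_0$-Lipschitz paths on $[0,T]$ with $z(0)=0$. For $z\in\mathcal Z$, consider
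$$q=\pi_\varepsilon e+\varepsilon^4c(t/\varepsilon),$$
where $c$ is a vector polynomial of degree at most three. Put $A=A_1(0)$ and $\hat p(\theta)=\varepsilon^{-4}p(\varepsilon\theta)$. By (19), uniformly in $z$,
$$\hat p=\pi e+c-\varepsilon A^*\int_0^\theta\hat p+O(\varepsilon^2\|\hat p\|_\infty)\qquad\text{in }C^1[0,\theta_4+1].$$
So for small $\varepsilon$ there is exactly one $c$ with $\hat p(\theta_l)=0$ for all $l$. It is $O(\varepsilon)$ and depends continuously on $z$.

Then $\hat p=\pi e+O(\varepsilon)$. Substituting this back, we see that $\hat p-\pi e$ is within $O(\varepsilon^2)$ of a polynomial of degree at most five. That polynomial has coefficients $O(\varepsilon)$ and values $O(\varepsilon^2)$ at the $\theta_l$. Dividing it by $\pi$ gives

$$\hat p(\theta)=\pi(\theta)\big(e+\varepsilon(b_0+b_1\theta)\big)+O(\varepsilon^2)\qquad\text{in }C^1[0,\theta_4+1],\tag{21}$$

with bounded vectors $b_0,b_1$. In this range the only zeros of $p$ are the $\tau_l$, and they are simple. Equation (19) also gives
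$$|p-\pi_\varepsilon e|\le C_1(T+\varepsilon)(t+\varepsilon)^4,$$
with $C_1$ independent of small $T$ and $\varepsilon$. Hence, if $T$ and $\varepsilon$ are small, $p$ has no zero for $t\ge\varepsilon(\theta_4+1)$. Fix such a $T$.

Send $z$ to the jet of the arc with control $p/|p|$. This is a continuous map of $\mathcal Z$ into itself. Schauder's theorem gives a fixed point, that is, an extremal with jet $z^\varepsilon$ and adjoint function $p^\varepsilon$. As $\varepsilon\to0$, every limit point yields a solution of (20). By uniqueness, $z^\varepsilon\to z^0$ and $p^\varepsilon\to t^4r$ uniformly.

*Step 3. Variations away from the zeros.* Since $\mathcal M_N$ has rank $kn-1$, the only adjoint solutions along $z^0$ that are everywhere parallel to $r$ are the multiples of $t^4r$. So there are $kn-1$ continuous functions $v_\nu\perp r$, vanishing near $0$, for which the functionals $q\mapsto\int\langle p[z^0,q],v_\nu\rangle$ are linearly independent.

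Project the $v_\nu$ on $(p^\varepsilon)^\perp$. The corresponding functionals along $z^\varepsilon$ converge to these as $\varepsilon\to0$. Let $V$ be the space of adjoint solutions along $z^\varepsilon$, normed by the coefficients of $q$. For small $\varepsilon$, condition (i) of Lemma 4.1 follows. Moreover, every functional on $V$ of norm $O(1)$ that vanishes at $p^\varepsilon$ is represented by a variation $v\,dt$ with $v=O(1)$ and $v=0$ on a fixed neighbourhood of $0$.

*Step 4. The impulses.* By (21), there are vectors orthogonal to $(p^\varepsilon)'(\tau_l)$ of the form
$$h_l=e_2-\varepsilon\langle e_2,b_0+b_1\theta_l\rangle e+O(\varepsilon^2).$$
Put $\alpha_l=\varepsilon^{-3}h_l/\pi'(\theta_l)$, and let $\mathcal Ly=\sum\alpha_l\delta_{\tau_l}$, $Y(0)=0$. At time $\tau_l+s$ with $0<s=O(\varepsilon)$, the $l$-th impulse contributes

$$\Big(\frac{s^{a-1}}{(a-1)!}I+\frac{s^a}{a!}A+O(\varepsilon^{a+1})\Big)\alpha_l\tag{22}$$

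to $y^{(k-a)}$. Consequently
$$y^{(k-a)}(\tau_4+0)=\varepsilon^{a-4}\sum_{l=1}^4\frac{R_a(\theta_l)+\varepsilon\bar R_a(\theta_l)+O(\varepsilon^2)}{\pi'(\theta_l)},$$
where $R_a$ and $\bar R_a$ are polynomials with bounded coefficients, of degrees at most $a-1$ and $a$. The sum annihilates quadratic polynomials. So the left side is $O(\varepsilon^{-1})$ for $a=1$ and $O(1)$ for $a\ge2$.

Change $\alpha_4$ by $O(\varepsilon^{-1})$ so that $y^{(k-1)}(\tau_4+0)=0$. Then $Y=O(1)$ on $(\tau_4,T]$. By (16), the impulses define a functional on $V$ of norm $O(1)$, and it vanishes at $p^\varepsilon$. Cancel it by Step 3. The resulting variation $\mu$ annihilates $V$, and its jet is still $O(1)$ outside $[\tau_1,\tau_4]$.

On $[\tau_1,\tau_4]$, formulas (21) and (22) give
$$p^\varepsilon=\varepsilon^4\pi(t/\varepsilon)e+O(\varepsilon^5),\qquad y^{(k-1)}=\varepsilon^{-3}\phi_1(t/\varepsilon)e_2+O(\varepsilon^{-2}),$$
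and the lower derivatives of $y$ are $O(\varepsilon^{-2})$. Only the change in $\alpha_4$ enters the last sum in (17), which is therefore $O(\varepsilon^3\varepsilon^{-2})$. We conclude that
$$Q(\mu)=c_0\varepsilon^{-1}+O(1)>0$$
for small $\varepsilon$. Lemma 4.1 completes the proof. □

### 5.2 Problem with a state constraint

We return to a mapping that depends only on $x$, and restore the state constraint of [9]. The adjoint function can then have more than $k-1$ zeros.

**Theorem 5.2** *Let $k,n\ge2$, $T>0$ and $F(x)=\{x_2^2e_1+u:|u|\le1\}$. There exist sets $X(t)$, each a closed half-space or $\mathbb R^n$, an arc $\tilde x(t)\in X(t)$ with zero initial jet, and a function $x^*\in C^\infty$ with finitely many zeros, such that almost everywhere*

$$(-1)^kx^{*(k)}\in\nabla_xH_F(\tilde x,x^*)-N_{X(t)}(\tilde x),\qquad\tilde x^{(k)}=F_A(\tilde x;x^*).\tag{23}$$

*Nevertheless, every jet near $\tilde z(T)$ can be reached from $0$ within the state constraint, at time $T$ and at all slightly earlier times.*

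**Proof.** Fix $0<\tau_1<\dots<\tau_{k+1}<T$, and put $\pi_0(t)=\prod_{l=2}^k(t-\tau_l)$. For $s=(s_1,s_2)$ with $s_1\in(\tau_1,\tau_2)$ and $s_2\in(\tau_k,\tau_{k+1})$, define
$$\pi_s(t)=\pi_0(t)-\pi_0(\tau_1)\Big(\frac{(s_1-t)_+}{s_1-\tau_1}\Big)^{k-1}-\pi_0(\tau_{k+1})\Big(\frac{(t-s_2)_+}{\tau_{k+1}-s_2}\Big)^{k-1}.$$
The quotient $\pi_s/\pi_0$ has positive derivative for $t<s_1$ and negative derivative for $t>s_2$. So the zeros of $\pi_s$ are exactly the $\tau_l$, they are simple, and the sign of $\pi_s$ does not depend on $s$.

Let $B$ be the B-spline of degree $k-1$ with knots $\tau_l$ [5]. It is positive on $(\tau_1,\tau_{k+1})$ and zero elsewhere, and $B^{(k)}$ is a combination of the $\delta_{\tau_l}$. The integral $\int\pi_sB^2$ is strictly increasing in $s_2$. Choose $s$ and a sign $\varsigma$ with $\varsigma\int\pi_sB^2>0$.

Put $p=\varsigma\pi_se_1$ and $\tilde u=p/|p|$. Then $\tilde x_2\equiv0$ and $\mathcal Ly=y^{(k)}$. Let $V$ be spanned by the vector polynomials of degree less than $k$ and the two functions $G_k(s_r,\cdot)e_1$, $r=1,2$. This space contains $p$.

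An element of $V$ parallel to $e_1$ and vanishing at all $\tau_l$ is a multiple of $\pi_0e_1$ on $[s_1,s_2]$. Its two outer pieces are then fixed by the zeros $\tau_1$ and $\tau_{k+1}$. So condition (i) holds.

The variation $\mu=B^{(k)}e_2$ annihilates $V$, and $Q(\mu)=2\varsigma\int\pi_sB^2>0$. Lemma 4.1 gives an arc $x$ with the end jets of $\tilde x$, with $\|u\|_\infty<1$, and with $x_1(s_r)=\tilde x_1(s_r)$ for $r=1,2$.

The measure $(-1)^k\varsigma\pi_s^{(k)}$ consists of atoms at $s_1$ and $s_2$. For our fixed $\varsigma$, their signs $\varsigma_1,\varsigma_2$ do not depend on $s$. Add small smooth bumps to $x_1$ so that
$$\varsigma_r(x_1-\tilde x_1)(s_r)>0,\qquad r=1,2,$$
while keeping the end jets and $\|u\|_\infty<1$. These strict inequalities persist on compact intervals $J_1\subset(\tau_1,\tau_2)$ and $J_2\subset(\tau_k,\tau_{k+1})$ around $s_1$ and $s_2$. Put
$$X(t)=\{x:\varsigma_r(x_1-\tilde x_1(t))\ge0\}\ \text{ for }t\in J_r,\qquad X(t)=\mathbb R^n\ \text{ otherwise}.$$

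Let $x^*$ be the average of $\varsigma\pi_se_1$ over $s\in J_1\times J_2$, taken with a product of smooth probability densities supported in $J_1$ and $J_2$. Then $x^*$ is smooth and has the same zeros and direction as $p$. Its derivative $(-1)^kx^{*(k)}$ is a nonnegative multiple of $\varsigma_re_1$ on $J_r$ and vanishes elsewhere. Since $\nabla_xH_F=0$ along $\tilde x$, conditions (23) hold.

The arc $x$ satisfies both the control bound and the state constraint with a uniform margin. Adding small polynomials to it, as after Definition 4.1, proves the last assertion. □

## References

1. A. A. Agrachev, C. Biolo, Switching in time-optimal problem with control in a ball, *SIAM J. Control Optim.* 56 (2018); arXiv:1610.06755.
2. A. A. Agrachev, C. Biolo, Optimality of broken extremals, *J. Dyn. Control Syst.* 25 (2019).
3. A. A. Agrachev, R. V. Gamkrelidze, Symplectic geometry for optimal control, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.
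4. V. M. Alekseev, V. M. Tikhomirov, S. V. Fomin, *Optimal Control*, Consultants Bureau, 1987.
5. C. de Boor, Divided differences, *Surv. Approx. Theory* 1 (2005); and *A Practical Guide to Splines*, Springer, 2001.
6. G. Colombo, K. T. Nguyen, On the minimum time function around the origin, *Math. Control Relat. Fields* 3 (2013); arXiv:1110.0088.
7. A. Kufner, L.-E. Persson, *Weighted Inequalities of Hardy Type*, World Scientific, 2003.
8. E. B. Lee, L. Markus, *Foundations of Optimal Control Theory*, Wiley, 1967.
9. E. N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv preprint, September 2020.
10. A. Pliś, Accessible sets in control theory, in *International Conference on Differential Equations*, Academic Press, 1975.
11. B. T. Polyak, Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls, *Dyn. Contin. Discrete Impuls. Syst. Ser. A* 11 (2004).
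12. E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
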